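\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Condorcet Domains of Degree $n$ Have Size at most $(23/8)^{n-1}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F(n)$ be the largest size of a Condorcet domain on $n$ alternatives. Its
value is known for $n\le 8$, the last cases by computer search. In this paper
we prove, without a computer and with no restriction on the never conditions,
that $F(n)\le \frac{23n}{8n+7}F(n-1)$ for every $n\ge2$. Hence
$F(n)\le 2.875^{\,n-1}$. Together with the known value $F(8)=224$ the
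inequality gives $F(9)\le 586$.

We deduce the cases $m\le3$ of Fishburn's conjecture
$F(n+m)\le F(n+1)F(m+1)$, and answer a question on the size of non-ample
maximal domains. For the narrower class of coherent domains we lower the base
of the exponential to $1+\sqrt2$.
\end{abstract}

\section{Introduction}
Condorcet \cite{Con} observed that three voters with the rankings $xyz$, $yzx$
and $zxy$ produce a cyclic majority relation. Black \cite{Black} showed that
cycles disappear if the voters are confined to a suitable set of rankings, and
such sets are now known as \emph{Condorcet domains}. They were characterised in
terms of triples of alternatives by Ward \cite{Ward} and Sen \cite{Sen}. Much
of the later work concerns $F(n)$, the largest size of a Condorcet domain on
$n$ alternatives.

Exact values are scarce. Akello-Egwel, Leedham-Green, Litterick, Markstr\"om
and Riis \cite{ALLMR} enumerated the maximal domains for $n\le7$. Completing
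work of Fishburn \cite{Fis97,Fis02}, they proved that for $4\le n\le7$ the
largest domains are those given by his alternating scheme, and in particular
that $F(7)=100$. Leedham-Green, Markstr\"om and Riis \cite{LMR} found that
$F(8)=224$. Both results rest on exhaustive searches, which bound $F(n)$ only
in the degrees searched.

For general $n$ most of the progress has been on constructions. Fishburn's
replacement scheme gives $F(n+m-1)\ge F(n)F(m)$, and so the growth rate
$\gamma=\lim F(n)^{1/n}$ exists. Karpov, Markstr\"om, Riis and Zhou introduced
coherent domains and proved that $\gamma>2.1973$ \cite{KMRZ25}, and later that
$\gamma>2.1981$ \cite{KMRZ26}. The present record, $\gamma>2.2348$, is due to
the same authors with Moros \cite{Spin}. It lies just below the value $\sqrt5$
suggested in \cite{ALLMR}.

In the other direction Raz \cite{Raz} proved that $\gamma$ is finite, but his
argument does not lead to a realistic constant. Fishburn \cite{Fis02}
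conjectured that $F(n+m)\le F(n+1)F(m+1)$, which would turn exact values in
small degree into upper bounds in every degree. Explicit bounds have been
published for domains of tiling type \cite{DKK}. Their orders correspond to the
cutpaths of a pseudoline arrangement, for which Knuth \cite{Knuth} obtained the
exponential rate $3$, and Felsner and Valtr \cite{FV} the rate $2.487$. These
arguments use the planarity of the arrangement.

In this paper we give an upper bound for all Condorcet domains and all degrees.
Our main result, Theorem~\ref{main}, is that
\[
 F(n)\le\frac{23n}{8n+7}\,F(n-1)\qquad(n\ge2),
\]
and so $\gamma\le 23/8=2.875$. The inequality carries any exact value, such as
those of \cite{ALLMR,LMR}, to all higher degrees. It does not determine any new
value of $F$, and it leaves open whether $\gamma=\sqrt5$.

We prove it by showing that, on average, deleting one alternative from a
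maximal domain leaves more than $8/23$ as many distinct orders. That the
largest known domains have large restrictions was observed in the data of
\cite{KMRZ26}, and was used there to guide a search. We measure the restrictions
by counting the ways in which a single alternative can be moved. This first
step is modelled on the counting of edges in the one-inclusion graphs of
learning theory \cite{HLW}.

\subsection{Outline of the paper}
Section~\ref{defs} fixes the terminology and records some counting identities.
Section~\ref{count} proves two inequalities for an arbitrary maximal domain. In
Section~\ref{sizes} we combine them to obtain the main theorem and its
consequences. Section~\ref{other} treats coherent domains by a separate
argument.

\section{Background material and Definitions}\label{defs}
We write a linear order as a word, with the best alternative on the left. The
letters $P$ and $Q$ stand for words, which may be empty.

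\begin{definition}
A non-empty set $D$ of linear orders on a set $X$ of size $n$ is a
\emph{Condorcet domain} (CD) of \emph{degree} $n$ if there are no alternatives
$x,y,z$ for which all of $xyz$, $yzx$, $zxy$ are restrictions of orders in $D$.
It is \emph{maximal} if it lies in no larger CD on $X$.
\end{definition}

We call $\{xyz,yzx,zxy\}$ a \emph{cyclic set}. The six arrangements of a triple
form two cyclic sets, so
\begin{equation}\label{four}
\text{a CD induces at most four arrangements on any triple.}
\end{equation}
The \emph{dual} of $D$ is obtained by reversing every order. We write $D-z$ for
the set of restrictions of the orders in $D$ to $X\setminus\{z\}$. This is a CD
of degree $n-1$.

For the rest of this section, and in Section~\ref{count}, $D$ is a maximal CD
of degree $n\ge2$ and size $N$.

\subsection{Moving one alternative}
Let $\sigma\in D$. We say that $z$ \emph{can move left} in $\sigma$ if some
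order in $D$ is obtained from $\sigma$ by removing $z$ and inserting it at an
earlier position. This position need not be adjacent to the old one. Moving
right is defined in the same way. We need two instances of the standard fact
that a maximal CD is determined by its restrictions to triples.

\begin{lemma}\label{closure}
\begin{enumerate}
\item[(a)] If $PQ$ and $P'Q'$ lie in $D$, and $P'$ is a rearrangement of $P$,
then $PQ'\in D$.
\item[(b)] If $a$ can move right and $d$ can move left in $PadQ\in D$, then
$PdaQ\in D$.
\end{enumerate}
\end{lemma}
\begin{proof}
By maximality it suffices to check that the new order agrees on each triple
with some order in $D$. In (a) it agrees with $PQ$ if at least two members of
the triple are in $P$, and with $P'Q'$ otherwise. In (b) only the triples
$\{a,d,z\}$ need checking. If $z$ is in $P$ we use an order in which $a$ has
moved right, and if $z$ is in $Q$ one in which $d$ has moved left.
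\end{proof}

\subsection{Entries and gaps}
An \emph{entry} is a pair $(\sigma,z)\in D\times X$. It is \emph{loose} if $z$
can move in both directions in $\sigma$, and \emph{rigid} if $z$ can move in
neither.

A \emph{gap} is an order $\sigma=PadQ\in D$ in which two consecutive
alternatives $a,d$ have been marked; we call it the gap $ad$ of $\sigma$. It is
\emph{open} if $PdaQ\in D$, and \emph{shut} otherwise. It is \emph{dead} if, in
$\sigma$, $a$ cannot move right and $d$ cannot move left.

If exactly $t\ge1$ orders of $D$ have a given restriction to $X\setminus\{z\}$,
then $z$ can move left in $t-1$ of them, and right in $t-1$ of them. Hence the
number of entries that can move left, and also the number that can move right,
is
\begin{equation}\label{Mdef}
 M=nN-\sum_{z\in X}|D-z|.
\end{equation}
Our aim is to bound $M$ from above. Let $B$ and $Z$ be the numbers of loose and
rigid entries, and let $K$ and $G$ be the numbers of open and dead gaps.

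\begin{lemma}\label{ident}
We have $K\le M$ and $G-B+Z=(2n-1)N-4M+K$.
\end{lemma}
\begin{proof}
There are $(n-1)N$ gaps. In $M$ of them the left alternative can move right,
and in $M$ of them the right alternative can move left. By
Lemma~\ref{closure}(b) both happen precisely at the open gaps. So $K\le M$ and
$G=(n-1)N-2M+K$. Inclusion--exclusion for the entries gives $nN=2M-B+Z$, and
the identity follows.
\end{proof}

\subsection{Windows}
For $1\le i\le n$ let $\Gamma_i$ be the graph on $D$ in which two orders are
adjacent if they differ by interchanging the alternative in position $i$ with
one next to it. A \emph{window} at position $i$ is a connected component of
$\Gamma_i$. Windows at different positions are regarded as different.

For $1<i<n$ the orders in a window differ only in three consecutive positions.
The six arrangements of a triple form a hexagon under adjacent interchanges, so
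by \eqref{four} the window is a path on at most four orders. For $i=1$ and
$i=n$ it has at most two orders. A window of size four has one of the forms
\begin{align*}
 &PbacQ,\quad PabcQ,\quad PacbQ,\quad PcabQ &&\text{(\emph{first kind})},\\
 &PcabQ,\quad PcbaQ,\quad PbcaQ,\quad PbacQ &&\text{(\emph{second kind})}.
\end{align*}
Passing to the dual exchanges the two kinds.

Let $w_j$ be the number of windows of size $j$. Two orders that differ by an
adjacent interchange give an edge in two of the graphs $\Gamma_i$, and account
for two open gaps. Counting vertices and edges therefore gives
\begin{equation}\label{windows}
 w_1+2w_2+3w_3+4w_4=nN,\qquad w_2+2w_3+3w_4=K.
\end{equation}

\section{The Counting Argument}\label{count}
We first show that every loose entry produces a dead gap of its own. The same
construction shows that windows of size four produce further dead gaps or rigid
entries. Finally we show that a domain with many open gaps must have many
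windows of size four.

\subsection{Crossings}
For each ordered pair $(a,d)$ that occurs as a gap, fix a \emph{reference
order} $\tau_{ad}\in D$ as follows. If $d$ precedes $a$ in some order of $D$,
choose such an order. Otherwise choose an order in which $a$ is immediately
followed by $d$.

Relative to this pair, a third alternative is \emph{on the left} in an order if
it precedes both $a$ and $d$, and \emph{on the right} if it follows both.

\begin{definition}
A \emph{crossing} of the gap $ad$ of $\sigma$ by $z\notin\{a,d\}$ is a pair
$(\sigma',\sigma'')$ of orders in $D$ such that, on $\{z,a,d\}$, the order
$\sigma'$ restricts to $azd$, while $\sigma$ and $\sigma''$ restrict to $zad$
and $adz$ in some order. The crossing \emph{spares} an alternative
$y\notin\{z,a,d\}$ if $y$ is on the left in all of $\sigma,\sigma',\sigma''$,
or on the right in all of them. It is \emph{homeward} if $z$ is on the same
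side in $\sigma''$ as in $\tau_{ad}$.
\end{definition}

\begin{lemma}\label{cross}
Let $g$ be the gap $ad$ of $\sigma$.
\begin{enumerate}
\item[(a)] If $g$ has a crossing by $z$, then $z$ does not lie between $a$ and
$d$ in $\tau_{ad}$.
\item[(b)] If $g$ has a homeward crossing, then $g$ is dead.
\item[(c)] There are no two homeward crossings of $g$, by distinct alternatives
$y$ and $z$, such that the first spares $z$ and the second spares $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\tau=\tau_{ad}$.

(a) If $a$ precedes $d$ in $\tau$ then they are adjacent. Otherwise the
arrangement $dza$ would complete a cyclic set with $zad$ and $adz$.

(b) Let the crossing be by $z$. By duality we may assume that $z$ is on the
left in $\sigma$. Suppose that $g$ is not dead. Moving $a$ right or $d$ left
then gives an order of $D$ which restricts to $zda$ or $dza$. In particular $d$
precedes $a$ in $\tau$, so $\tau$ restricts to $daz$. With $zad$, $azd$ and
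$adz$ we have five arrangements, contrary to \eqref{four}.

(c) Suppose that there are two such crossings. If $y$ and $z$ are both on the
left in $\sigma$, the crossing by $z$ supplies the arrangements $yzd$ and
$ydz$, and the crossing by $y$ supplies $zyd$ and $zdy$. In $\tau$ the
alternative $d$ precedes both $y$ and $z$, which gives a fifth arrangement. The
case where both are on the right is dual.

So assume that in $\sigma$ we have $y$ on the left and $z$ on the right. Let
$(\alpha',\alpha'')$ be the crossing by $y$, and $(\beta',\beta'')$ the
crossing by $z$. Both $y$ and $z$ are on the right in $\alpha''$ and on the
left in $\beta''$. In $\tau$ we have $z$ on the left and $y$ on the right.
\begin{itemize}
\item If $y$ precedes $z$ in $\alpha''$, then $\alpha'',\beta',\tau$ give
$dyz,\ yzd,\ zdy$.
\item If $y$ precedes $z$ in $\beta''$, then $\alpha',\beta'',\tau$ give
$ayz,\ yza,\ zay$.
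\item If $z$ precedes $y$ in both, then $\sigma,\alpha'',\beta''$ give
$ydz,\ dzy,\ zyd$.
\end{itemize}
Each of these is a cyclic set, a contradiction.
\end{proof}

\subsection{Loose entries and dead gaps}
\begin{proposition}\label{first}
We have $8M-2K+w_4\le(4n-2)N$.
\end{proposition}
\begin{proof}
We begin with an injection $\varphi$ from loose entries to dead gaps. Let
$(\rho,z)$ be loose, with $\rho=PazdQ$. Choose orders $\rho^-,\rho^+\in D$
obtained by moving $z$ left and right respectively. Then $(\rho,\rho^+)$ is a
crossing of the gap $ad$ of $\rho^-$, and $(\rho,\rho^-)$ is a crossing of the
gap $ad$ of $\rho^+$. They spare every alternative outside $\{z,a,d\}$. By
Lemma~\ref{cross}(a) exactly one of them is homeward, and we let
$\varphi(\rho,z)$ be the gap that it crosses. This gap is dead by
Lemma~\ref{cross}(b). If two loose entries have the same image, they have the
same alternative $z$ by Lemma~\ref{cross}(c). They also have the same order
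$\rho$, as it is recovered by moving $z$ into the gap.

Thus exactly $G-B$ dead gaps lie outside the image of $\varphi$. We now assign
to each window of the first kind, injectively, either one of these gaps or a
rigid entry. Let the two ends of the window be
\[
 \sigma_c=PbacQ\qquad\text{and}\qquad\sigma_b=PcabQ.
\]
The window already induces four arrangements on $\{a,b,c\}$, so $a$ is never
last in this triple. Hence $c$ cannot move left in $\sigma_c$, and $b$ cannot
move left in $\sigma_b$. If at least one of $(\sigma_c,c)$ and $(\sigma_b,b)$
is rigid, assign such an entry to the window. The entry determines the window,
which is the one containing its order at the preceding position.

Otherwise $Q=dQ'$ for some $d$, and there are orders $\nu_c,\nu_b\in D$
obtained by moving $c$ right in $\sigma_c$ and $b$ right in $\sigma_b$. The
orders $\sigma_c,\sigma_b,\nu_c,\nu_b$ induce $bcd$, $cbd$, $bdc$, $cdb$, so
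\begin{equation}\label{nf}
 d\text{ is never first in the triple }\{b,c,d\}.
\end{equation}
The pair $(\sigma_c,\sigma_b)$ is a crossing of the gap $ad$ of $\nu_c$ by $c$,
and $(\sigma_b,\sigma_c)$ is a crossing of the gap $ad$ of $\nu_b$ by $b$. Both
spare every alternative outside $\{a,b,c,d\}$. By \eqref{nf} and
Lemma~\ref{cross}(a), at least one of $b$ and $c$ is on the left in
$\tau_{ad}$. Their roles are symmetric, so suppose that $c$ is. We assign to
the window the gap $ad$ of $\nu_c$, and call this gap $g$. Its crossing by $c$
is homeward, so $g$ is dead.

Suppose that $g=\varphi(\rho,z)$. We cannot have $z=c$, since then
$\rho=\sigma_c$, in which $c$ cannot move left. We cannot have $z=b$, since
moving $b$ to the right of $d$ in $\nu_c$ contradicts \eqref{nf}. Any other $z$
is excluded by Lemma~\ref{cross}(c). So $g$ is not in the image of $\varphi$.

Suppose that $g$ is also assigned to a second window, with $b',c'$ in the roles
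of $b,c$. Then $b'=b$, because this is the alternative just before $a$ in
$\nu_c$. If $c'\ne c$ then each of the two crossings spares the other
alternative, contrary to Lemma~\ref{cross}(c). So $c'=c$, and moving $c$ into
$g$ recovers $\sigma_c$ and hence the window. The assignment is therefore
injective.

By Lemma~\ref{ident} there are at most $G-B+Z=(2n-1)N-4M+K$ windows of the
first kind. The dual of $D$ has the same values of $N$, $M$ and $K$, so the
same bound holds for the second kind. Adding the two bounds completes the
proof.
\end{proof}

\subsection{Tracks}
From now on only adjacent interchanges are needed. A \emph{block} of length
$\ell$ is an order of $D$ with a marked factor $u$ of $\ell$ consecutive
alternatives. Thus gaps are the blocks of length two. We join the block $u$ of
$PuxQ$ to the block $u$ of $PxuQ$ if $D$ contains all $\ell+1$ orders that
arise as the alternative $x$ passes through $u$ one step at a time. The second
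block is the \emph{right neighbour} of the first, and the first is the
\emph{left neighbour} of the second. A block has at most one neighbour on each
side. So the components of this graph are paths, along which $u$ moves steadily
in one direction. We call them \emph{tracks}.

\begin{lemma}\label{once}
Let $p,q$ be consecutive letters of the marked factor of a track. The gap $pq$
is open in at most one block of the track.
\end{lemma}
\begin{proof}
Suppose that it is open in two blocks, and let $x$ be an alternative that
passes through the factor on the way from one to the other. Then $D$ induces
the five arrangements $xpq$, $pxq$, $pqx$, $xqp$, $qpx$.
\end{proof}

\begin{lemma}\label{long}
The tracks of gaps contain, in total, at most $w_1$ paths with three edges.
\end{lemma}
\begin{proof}
Such a path leads from the gap $ac$ of $PacxyzQ$ to the gap $ac$ of $PxyzacQ$.
So $D$ contains $PvQ$ for each $v$ among
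\[
 acxyz,\quad axcyz,\quad xacyz,\quad xaycz,\quad xyacz,\quad xyazc,\quad xyzac.
\]
Lemma~\ref{closure}(a), applied to $axcyz$ and $xaycz$, adds $axycz$ to the
list. Applied to $xyazc$ together with $axycz$ or $xaycz$, it adds $axyzc$ and
$xayzc$. Hence the blocks $xyz$ of
\[
 PacxyzQ,\qquad PaxyzcQ,\qquad PxyzacQ
\]
form a path with two edges, and this path determines the original one.

A track consisting of $L\ge3$ blocks of length three contains $L-2$ paths with
two edges. By Lemma~\ref{once}, both inner gaps are shut in at least $L-2$ of
its blocks. Each such block gives a window of size one at its middle position,
and different blocks give different windows.
\end{proof}

In the rest of this section all tracks are tracks of gaps. Their edges
correspond to the inner vertices of windows. A window of size three gives one
edge, which joins two shut gaps. A window of size four gives two edges, each
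joining an open gap to a shut gap.

By Lemma~\ref{once} a track has at most one open gap. If it has one, an
\emph{arm} is a path with at least one edge leading from the open gap to an end
of the track. So there are exactly $2w_4$ arms. A track with no open gap is
\emph{free}. Let $t_0$ be the number of free tracks with no edge, and $t_1$ the
number with at least one edge.

\begin{lemma}\label{tracks}
We have
\begin{enumerate}
\item[(a)] $t_0+t_1+w_4=w_1+w_2-N$;
\item[(b)] $w_3\le 2t_1+w_4+w_1$;
\item[(c)] $t_1\le t_0+w_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Count the pairs consisting of a shut gap and a side on which it has no
neighbour. Each free track gives two pairs and each arm gives one, for a total
of $2(t_0+t_1+w_4)$.

A shut gap $ac$ of $\sigma$ has no right neighbour precisely when the window
containing $\sigma$ at the position of $c$ has size at most two, and dually for
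left neighbours. Regard the two ends of each order as additional shut gaps.
Then, in each window of size one or two, exactly two shut gaps adjoin the
position of the window. Removing the $2N$ additional gaps leaves
$2w_1+2w_2-2N$ pairs.

(b) We claim that at most one of the two arms starting in a window of size four
has more than one edge. By duality take a window of the first kind. Its arms
run to the right, through the gap $ac$ of $PbacQ$ and the gap $ab$ of $PcabQ$.
If both continue, then $Q=dQ'$ and $D$ contains $PbdacQ'$, $PcadbQ'$ and
$PcdabQ'$. These induce $bda$, $adb$ and $dab$, while the window induces $abd$
and $bad$. This contradicts \eqref{four}, and proves the claim.

Now $w_3$ is the number of edges joining two shut gaps. Put
$f(e)=\max(e-2,0)$, the number of paths with three edges in a path with $e$
edges. A free track with $e\ge1$ edges contributes $e\le 2+f(e)$ to $w_3$. An
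arm with $e$ edges contributes $e-1$, which is $0$ if $e=1$ and $1+f(e)$
otherwise. At most $w_4$ arms have $e>1$, and by Lemma~\ref{long} the terms
$f(e)$ sum to at most $w_1$.

(c) Call a shut gap with exactly one neighbour a \emph{tip}. There are
$2t_1+2w_4$ tips. Consider a tip with no right neighbour. It is the gap $ac$ of
an order $PbacQ$, where $PabcQ$ and $PacbQ$ also lie in $D$.

If $Q$ is empty, or the gap following $c$ is shut, then $PbacQ$ forms a window
of size one at the position of $c$. Charge the tip to this window, which
determines it.

Otherwise $Q=dQ'$ and $PbadcQ'\in D$. The gap $ad$ of this order is shut,
because the tip has no right neighbour. By Lemma~\ref{closure}(a) we also have
$PabdcQ'\in D$. There are two cases.
\begin{itemize}
\item If $PadbcQ'\notin D$, the gap $ad$ of $PbadcQ'$ has no left neighbour. It
has no right neighbour either, since the tip is shut and so $PbcadQ'\notin D$.
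It is therefore a free track with no edge. Charge the tip to this track, which
determines it.
\item If $PadbcQ'\in D$, then
\[
 Pa\,cbd\,Q',\quad Pa\,bcd\,Q',\quad Pa\,bdc\,Q',\quad Pa\,dbc\,Q'
\]
is a window of the first kind. Charge the tip to this window. The window
determines $P$, $a$, $b$, $Q'$ and the set $\{c,d\}$, so it is charged at most
twice.
\end{itemize}
Tips with no left neighbour are charged dually, and use windows of the second
kind in place of the first. Altogether each window of size one or four, and
each free track with no edge, is charged at most twice. Hence
$2t_1+2w_4\le 2w_1+2w_4+2t_0$.
\end{proof}

\begin{proposition}\label{second}
We have $5K-3w_4\le(3n-1)N$.
\end{proposition}
\begin{proof}
Parts (b), (c) and (a) of Lemma~\ref{tracks} give in turn
\[
 w_3\le 2t_1+w_4+w_1\le t_0+t_1+w_4+2w_1=3w_1+w_2-N.
\]
By \eqref{windows} we have $3nN+3w_4-5K=3w_1+w_2-w_3$, and this is at least
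$N$.
\end{proof}

\section{The maximum size of a Condorcet domain}\label{sizes}

\subsection{The upper bound}
\begin{theorem}\label{main}
Let $n\ge2$. Every maximal Condorcet domain $D$ on a set $X$ of $n$
alternatives satisfies
\[
 \sum_{z\in X}|D-z|\ge\frac{8n+7}{23}\,|D|.
\]
Consequently $F(n)\le\dfrac{23n}{8n+7}\,F(n-1)$.
\end{theorem}
\begin{proof}
Adding three times Proposition~\ref{first} to Proposition~\ref{second} gives
\[
 24M-K\le(15n-7)N.
\]
Since $K\le M$ we have $23M\le(15n-7)N$, and the first statement follows from
\eqref{Mdef}. A CD of size $F(n)$ is maximal, and each of its $n$ restrictions
$D-z$ has size at most $F(n-1)$. This gives the second statement.
\end{proof}

\begin{corollary}\label{closed}
For $n\ge m\ge1$ we have
\[
 F(n)\le F(m)\left(\frac{23}{8}\right)^{n-m}\left(\frac{m+1}{n+1}\right)^{7/8}.
\]
In particular $F(n)\le(23/8)^{n-1}$ for all $n\ge1$, and $\gamma\le2.875$.
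\end{corollary}
\begin{proof}
By concavity $(1+1/j)^{7/8}\le1+7/(8j)$, so
$\frac{23j}{8j+7}\le\frac{23}{8}\bigl(\frac{j}{j+1}\bigr)^{7/8}$. Multiply over
$m<j\le n$. For the last sentence take $m=1$.
\end{proof}

Table~\ref{tab} shows the first degrees in which $F(n)$ is unknown. The upper
bounds start from the computer-assisted value $F(8)=224$ of \cite{LMR}, and
apply Theorem~\ref{main} repeatedly, rounding down at each step.

\begin{table}[ht]
\centering
\begin{tabular}{|l|r|r|r|r|}
\hline
Degree & 9 & 10 & 11 & 12\\
\hline
Lower bound from \cite{KMRZ26} & 492 & 1104 & 2452 & 5520\\
\hline
Upper bound & 586 & 1549 & 4125 & 11053\\
\hline
\end{tabular}
\caption{Bounds for $F(n)$}\label{tab}
\end{table}

\subsection{Two questions from the literature}
Theorem~\ref{main} settles the first cases of Fishburn's conjecture.

\begin{corollary}
If $1\le m\le3$, then $F(n+m)\le F(n+1)F(m+1)$ for every $n\ge1$.
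\end{corollary}
\begin{proof}
We have $F(n+m)\le(23/8)^{m-1}F(n+1)$. The numbers $1$, $23/8$ and $529/64$ are
smaller than $F(2)=2$, $F(3)=4$ and $F(4)=9$ respectively.
\end{proof}

A CD is \emph{ample} if every pair of alternatives appears in both orders. In
\cite{ALLMR} a non-ample maximal CD of degree $5$ and size $12$ was found, and
it was asked whether the largest non-ample maximal CD of degree $n$ has size
$o(F(n))$. It does not.

\begin{corollary}
For every $n\ge5$ there is a non-ample maximal CD of degree $n$ with more than
$F(n)/6$ orders.
\end{corollary}
\begin{proof}
Let $E$ be the domain of size $12$ just mentioned. Using Fishburn's replacement
scheme \cite{Fis97}, substitute the orders of a largest CD of degree $n-4$ for
one alternative of $E$. The result is a CD of degree $n$ and size $12F(n-4)$,
and we extend it to a maximal CD $D$. Restrict $D$ to the four other
alternatives of $E$ and one of the substituted alternatives. The restriction is
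a CD containing a copy of $E$, so by maximality it equals that copy. Hence $D$
is not ample, and $|D|\ge12(8/23)^4F(n)>F(n)/6$.
\end{proof}

We do not expect the constant $23/8$ to be best possible. The largest of the
known ratios $F(n)/F(n-1)$ is $9/4$.

\begin{problem}
Determine $\sup_{n\ge2}F(n)/F(n-1)$, which lies between $9/4$ and $23/8$.
\end{problem}

\section{Relation to coherent domains}\label{other}
Following \cite{KMRZ25}, a CD is \emph{coherent} if its alternatives can be
labelled $1,\dots,n$ so that, in every triple $i<j<k$, either $i$ is never last
or $k$ is never first. The domains of \cite{Spin}, which give the best known
lower bound for $\gamma$, are coherent. For this class a direct encoding gives
a smaller upper bound than Corollary~\ref{closed}.

\begin{theorem}
A coherent Condorcet domain of degree $n$ has at most
\[
 1+\sum_{r\ge1}\binom{n}{2r}2^{r-1}=\frac{(1+\sqrt2)^n+(1-\sqrt2)^n+2}{4}
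\]
orders.
\end{theorem}
\begin{proof}
Let $D$ be coherent. No order in $D$ has a decreasing subsequence of length
three, and for $i<j<k$ the domain cannot induce both $jki$ and $kij$.

A \emph{descent} of $\sigma\in D$ is a factor $ki$ with $k>i$. Let the descents
be $k_1i_1,\dots,k_ri_r$ from left to right. As there is no decreasing
subsequence of length three, they are disjoint, and $k_1<\dots<k_r$ and
$i_1<\dots<i_r$. Call the $k_s$ \emph{high} and the $i_s$ \emph{low}. These two
sets determine the descents.

The descents in turn determine $\sigma$ within $D$. Indeed, given a descent
$ki$, every $j<i$ precedes it and every $j>k$ follows it, while for $i<j<k$
only one of the two sides is allowed by $D$. So we know the set of alternatives
in each maximal increasing factor of $\sigma$.

Let $Y=\{y_1<\dots<y_{2r}\}$ be the set of high and low alternatives, and call
an index $p$ high or low according to $y_p$. If $r\ge1$ the index $2r$ is high.
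It therefore suffices to show that $\sigma$ is determined by $Y$ and the set of
even indices that are high.

The \emph{excess} at $p$ is the number of low indices up to $p$ minus the
number of high ones. It has the parity of $p$, and it is non-negative because
$i_s<k_s$ for all $s$.

Suppose that two distinct orders have the same $Y$ and agree at all even
indices. Let $p$ be the first index at which they differ, let $m$ be the first
later index that is high in both, and let $q$ be the last index before $m$ at
which they differ. Then $p$ and $q$ are odd, and all indices strictly between
$q$ and $m$ are low in both orders.

We claim that the last low index $\ell<q$ is the same in both orders, and that
both have excess at least two at $q-1$. If $q=p$ the orders agree before $q$,
and the excess at $q-1$ is positive because $q$ is high in one of them. If
$q>p$ then the even index $q-1$ lies between $p$ and $m$, so it is low in both,
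and again the excess is positive. In both cases the excess is even, which
proves the claim.

In either order write $y_\ell=i_s$. Exactly $s$ indices before $q$ are low, so
at most $s-2$ are high. Hence $y_m=k_t$ with $t\le s$, and $y_m$ precedes
$y_\ell$. The order in which $q$ is high therefore induces $y_qy_my_\ell$, and
the other induces $y_my_\ell y_q$. Since $y_\ell<y_q<y_m$ this contradicts
coherence.
\end{proof}

\end{document}
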